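# How many pixels survive in block-iterative reconstruction from inconsistent data

Claude

*Autonomous unpublished manuscript*

***Abstract*— When a nonnegative system $y=Px$ of $I$ equations has no nonnegative solution, and any $I$ columns of $P$ are independent, the limits of the EMML and SMART algorithms have at most $I-1$ nonzero entries. We ask how far this bound extends to the block-iterative versions of these methods with Byrne's admissible separable parameters. For block-iterative SMART it holds at every cluster point. For block-iterative EMML no bound in terms of $I$ alone is valid, even for generic systems. With fixed parameters and disjoint blocks, for almost every inconsistent system, a cycle lasting $m$ passes through the data has at most $mI-1$ nonzero entries. This is asymptotically sharp: for all $I\ge9$ and $m\ge16$ we construct an open set of inconsistent systems, with two blocks, having a locally attracting cycle of $m$ passes with $(I-8)m+5$ nonzero entries. The construction also applies to the rescaled algorithm RBI-EMML and to OSEM. With nine suitably chosen equations and four auxiliary pixels, the cycle can be kept as close as we wish to a prescribed positive image of any size.**

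***Index Terms*— block-iterative algorithms, inconsistent data, limit cycles, ordered subsets, sparsity.**

## I. Introduction

Images reconstructed from noisy data by likelihood maximization tend to break up into isolated bright pixels. Byrne [2] explained this *night sky* effect for the *expectation maximization maximum likelihood* (EMML) method and the *simultaneous multiplicative algebraic reconstruction technique* (SMART). If the $I$ equations are inconsistent and a rank condition holds, at most $I-1$ pixels are nonzero in the limit, however fine the grid.

In practice these algorithms are run with blocks of data. In [1] Byrne identified conditions on the parameters under which the block-iterative versions, BI-SMART and BI-EMML, converge in the consistent case. In the inconsistent case he reported that both are observed to approach limit cycles. The bound $I-1$ appears there only for the simultaneous methods. Since the block-iterative methods do not generally reach the minimizers to which the bound applies, it is natural to ask whether they produce a night sky at all.

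The two families give different answers. BI-SMART inherits the bound for every admissible choice of parameters (Theorem 3.1). For BI-EMML with fixed parameters and disjoint blocks, the generic bound for a cycle of $m$ passes is $mI-1$ (Theorem 4.1). Our main result, Theorem 4.2, shows that $(I-8)m+5$ pixels can survive on a locally attracting cycle that persists under all small changes of the system, whenever $I\ge9$ and $m\ge16$. Thus splitting nine equations into two balanced blocks can raise the number of surviving pixels from at most eight to any number we please.

We use the notation of [1]. The vector $y$ is positive, and $P$ is a nonnegative $I$ by $J$ matrix with no zero row and with column sums $s_j$. The blocks $B_1,\dots,B_N$ cover $\{1,\dots,I\}$, and $s_{nj}=\sum_{i\in B_n}P_{ij}>0$. The blocks are *balanced* if $s_{nj}$ does not depend on $n$. The system is *inconsistent* if it has no nonnegative solution. We say that $P$ has the *full-rank property* if $J\ge I$ and any $I$ columns are linearly independent. Finally, $KL(a,b)=a\log(a/b)+b-a$, summed over components in the case of vectors.

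## II. The SMART, the EMML method and their block-iterative versions

Let $x^0$ be positive. For $k=0,1,\dots$ put $n=k(\mathrm{mod}\,N)+1$ and $r_i^k=y_i/(Px^k)_i$. Given positive parameters $\gamma_j$, $\delta_n$ and $\alpha_{ni}$, the two iterations are as follows.

**BI-SMART:**
$$x_j^{k+1}=x_j^k\exp\Big(\gamma_j\delta_n\sum_{i\in B_n}\alpha_{ni}P_{ij}\log r_i^k\Big).\tag{2.1}$$

**BI-EMML:**
$$x_j^{k+1}=x_j^k\Big(1+\gamma_j\delta_n\sum_{i\in B_n}\alpha_{ni}P_{ij}(r_i^k-1)\Big).\tag{2.2}$$

With $\sigma_{nj}=\sum_{i\in B_n}\alpha_{ni}P_{ij}$, we call the parameters *admissible* if $\gamma_j\delta_n\sigma_{nj}\le1$ for all $n$ and $j$. The choice recommended in [1] is
$$\delta_n=1/\max_j\gamma_j\sigma_{nj}.\tag{2.3}$$
By the *rescaled* method, RBI-EMML, we mean (2.2) with (2.3), $\alpha_{ni}=1$, and either $\gamma_j=1$ or $\gamma_j=1/s_j$. The *ordered subset* method of Hudson and Larkin [3] is

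**OSEM:**
$$x_j^{k+1}=x_j^ks_{nj}^{-1}\sum_{i\in B_n}P_{ij}r_i^k.\tag{2.4}$$

If the blocks are balanced and all $s_j=1$, then OSEM and RBI-EMML coincide. The SMART and the EMML method are (2.1) and (2.2) with $N=1$, $\gamma_j=1/s_j$ and $\delta_1=\alpha_{1i}=1$. The next two theorems are known.

*Theorem 2.1* ([2]; [1, Theorems 2.1 and 2.2]): If the system is inconsistent and $P$ has the full-rank property, then SMART and EMML converge to the unique nonnegative minimizers of $KL(Px,y)$ and $KL(y,Px)$, respectively. Each minimizer has at most $I-1$ nonzero entries.

*Theorem 2.2* ([1, Theorems 3.1 and 4.1]): If the system is consistent and the parameters are admissible, then (2.1) and (2.2) converge to nonnegative solutions from every positive $x^0$.

Bounds like that of Theorem 2.1 occur in Lindsay's work on mixture likelihoods [4]. Pouchol and Verdier have obtained sparsity results for images that are measures [5] and for a large class of divergences [6]. These results rest on optimality conditions, or on the fixed point equation of the simultaneous method, and neither is available for a cycle.

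There is also a connection with ecology. If pixels are viewed as species and equations as resources, Theorem 2.1 is a form of the competitive exclusion principle [7]. Armstrong and McGehee [8] showed that many species can share a few resources when a small subsystem oscillates and serves as a clock for the rest. Levins [9] observed that the moments of a fluctuating resource can act as additional resources. We borrow both ideas. Here, however, the growth law (2.2) is prescribed, so both the clock and the stabilizing feedback must be obtained from $P$ and $y$ alone.

## III. Block-iterative SMART

For BI-SMART we do not need to know whether the iterates approach a cycle.

*Theorem 3.1:* Let the system be inconsistent and let $P$ have the full-rank property. For any blocks, any admissible parameters and any positive $x^0$, the sequence (2.1) is bounded, and its $I$-th largest entry is at most $Ce^{-ck}$ for some constants $C,c>0$. In particular, every cluster point has at most $I-1$ nonzero entries.

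The proof combines the familiar monotonicity of the dual function (see [10, Section 6.7]) with Volterra's exclusion argument (see [7]). Let $\lambda^0=0$, and obtain $\lambda^{k+1}$ from $\lambda^k$ by adding $\delta_n\alpha_{ni}\log r_i^k$ to entry $i$, for each $i\in B_n$. Then
$$\log(x_j^k/x_j^0)=\gamma_j(P^T\lambda^k)_j.\tag{3.1}$$

*Lemma 3.1:* The sequence $\{x^k\}$ is bounded, and $\Psi_k=y^T\lambda^k-\sum_j\gamma_j^{-1}x_j^k$ satisfies
$$\Psi_{k+1}-\Psi_k\ge\delta_n\sum_{i\in B_n}\alpha_{ni}KL(y_i,(Px^k)_i).\tag{3.2}$$

*Proof:* By admissibility, $x_j^{k+1}$ is a weighted geometric mean of $x_j^k$ and the numbers $x_j^kr_i^k$ with $i\in B_n$ and $P_{ij}>0$. Since $x_j^kr_i^k\le y_i/P_{ij}$, the sequence is bounded. Comparing the geometric mean with the arithmetic mean gives
$$\sum_j\gamma_j^{-1}(x_j^k-x_j^{k+1})\ge\delta_n\sum_{i\in B_n}\alpha_{ni}((Px^k)_i-y_i).$$
Adding $y^T(\lambda^{k+1}-\lambda^k)$ gives (3.2). ∎

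We now prove the theorem. A *pass* consists of the $N$ steps using $B_1,\dots,B_N$. The sum of the right sides of (3.2) over a pass is bounded below by a positive constant. Otherwise there would be a sequence of passes along which all the ratios used tend to one. By boundedness, the differences between iterates within those passes would tend to zero, and a cluster point would solve every equation.

Since $y^T\lambda^k\ge\Psi_k$, it follows that $\|\lambda^k\|$ grows at least linearly. By (3.1) and the full-rank property, there is $c>0$ such that, for all large $k$, every set of $I$ indices contains a $j$ with $|\log(x_j^k/x_j^0)|\ge ck$. These logarithms are bounded above, so for large $k$ this means $x_j^k\le x_j^0e^{-ck}$. Taking the indices of the $I$ largest entries completes the proof. ∎

The theorem covers the row-action method MART and the rescaled BI-SMART. Its proof depends on (3.1) being linear in the $j$-th column of $P$, a property that BI-EMML lacks.

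## IV. Block-iterative EMML

An *$m$-cycle* is a sequence of nonnegative vectors that obeys the iteration, with $Px^k$ positive, and satisfies $x^{k+mN}=x^k$. The limit cycles described in [1] are 1-cycles. Since a zero entry stays zero, all vectors of a cycle have the same support. A cycle is *attracting* if the Jacobian of the map defined by $m$ passes has spectral radius less than one at $x^0$. The iterates from every nearby starting vector then approach the cycle.

The full-rank property alone does not limit the support. Take two equations, each forming a block, with
$$P_{1j}=a_j,\qquad P_{2j}=2a_j/(1+a_j),$$
where the $a_j\in(0,1]$ are distinct. Let all parameters equal one. For any positive $x^0$ put $y_2=\sum_ja_jx_j^0$ and $y_1=2y_2$. The system is inconsistent, since $P_{2j}\ge P_{1j}$. The first step multiplies $x_j$ by $1+a_j$ and the second divides it by $1+a_j$, so we have a 1-cycle of full support. But the columns here lie exactly on a special curve, and the next theorem shows that such examples are exceptional.

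*Theorem 4.1:* Fix a partition into $N\ge2$ blocks and positive constants $\alpha_{ni}$ and $\delta_n$. Let the $\gamma_j$ be either fixed positive constants or given by $\gamma_j=1/s_j$. Outside a set of positive pairs $(P,y)$ of Lebesgue measure zero, the following holds: if the system is inconsistent and the parameters are admissible, then, for every $m$, every $m$-cycle of BI-EMML has at most $mI-1$ nonzero entries. If the $\delta_n$ are instead given by (2.3), the same holds with the bound $mI+N-1$.

*Proof:* Let $\mathbb F$ be the countable field generated over $\mathbb Q$ by the fixed parameters. For almost every $(P,y)$, the $IJ+I$ entries are algebraically independent over $\mathbb F$. Consider such a system and an $m$-cycle with $S$ nonzero entries. Let $r$ be the list of the $mI$ ratios used in one period. They are not all one, since the cycle would then be a constant solution.

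If $j$ is in the support, its multipliers in (2.2) have product one. So the $j$-th column of $P$ satisfies the following equation in $v$:
$$\prod_{k=0}^{mN-1}\Big(1+\gamma_j\delta_n\sum_{i\in B_n}\alpha_{ni}v_i(r_i^k-1)\Big)=1.\tag{4.1}$$
For fixed $\gamma_j$ this is a nontrivial polynomial equation over $\mathbb F(r)$, because at least one factor is nonconstant.

If $\gamma_j=1/s$ with $s=\sum_iv_i$, multiply (4.1) by $s^{mN}$. Were the result an identity, unique factorization would make each linear factor a multiple of $s$. The coefficient of any $v_i$ with $i\notin B_n$ shows that this multiple is $s$ itself, so all the ratios would be one. The equation is therefore nontrivial in this case too.

Next, $\sum_j\gamma_j^{-1}x_j^k$ returns to its initial value after one period. By (2.2) this says that
$$\sum_n\sum_{i\in B_n}\delta_n\alpha_{ni}y_ih_i=0,$$
where $h_i$ is the sum of $1-1/r_i^k$ over the $m$ steps that use equation $i$. If some $h_i\ne0$, this is a nontrivial relation for $y$ over $\mathbb F(r)$. If all $h_i=0$, the entries of $r$ are algebraically dependent. In either case $\mathbb F(r,y)$ has transcendence degree at most $mI+I-1$ over $\mathbb F$. By (4.1), adjoining $P$ adds at most $IJ-S$. Hence
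$$IJ+I\le(mI+I-1)+(IJ-S),$$
or $S\le mI-1$.

Under (2.3), first adjoin to $\mathbb F$ the entries of one maximizing column for each block. The enlarged field contains the $\delta_n$, and the argument applies to the remaining columns. ∎

For $m=1$ and fixed parameters we recover the bound $I-1$. One might hope that the factor $m$ is an artifact of the counting. Our main theorem shows that it is not.

*Theorem 4.2:* Let $I\ge9$, $m\ge16$ and $1\le L\le m$ be integers, and put $K=(I-8)L+1$ and $J=K+4$. Let $u\in\mathbb R^K$ be any positive probability vector, let $\bar u=(u,0,0,0,0)$, and let $\epsilon>0$. There are a positive $I$ by $J$ system $y=Px$ and a partition into two blocks, with $s_{1j}=s_{2j}=1/2$ for all $j$, having the following properties.

1. RBI-EMML, which here coincides with OSEM, has an attracting cycle whose least period is $m$ passes. Every vector $x$ of the cycle has all $J$ entries positive and satisfies $\|x-\bar u\|_1<\epsilon$.
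2. We have $\|y-P\bar u\|_1<\epsilon$. The system is inconsistent, and remains so if the data of the two blocks are multiplied by any two positive constants.
3. Every sufficiently close system, balanced or not, is inconsistent, and both RBI-EMML and OSEM have a cycle as in 1) for it. The same is true of BI-EMML with the fixed admissible parameters $\gamma_j=\alpha_{ni}=1$ and $\delta_n=\delta$, for any $\delta<2$ close enough to $2$, on a neighborhood depending on $\delta$.

The proof is given in the final section. We first note what the theorem implies.

Take $L=m$. For $I\ge9$ and $m\ge16$, let $S(I,m)$ be the largest support size of an $m$-cycle that occurs on a set of inconsistent systems of positive measure, for some $J$, some partition into at least two blocks and some fixed admissible parameters. Theorems 4.1 and 4.2 give
$$(I-8)m+5\le S(I,m)\le mI-1.\tag{4.2}$$
The ratio of the two bounds tends to one as $I\to\infty$, uniformly in $m$. For RBI-EMML with two blocks the same bounds hold with $mI+1$ on the right.

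Now take $I=9$, so that $J=L+5$ is as large as we like. Almost every matrix in the neighborhood in 3) has the full-rank property. For these systems EMML, SMART and every admissible BI-SMART leave at most eight nonzero pixels at any cluster point. Yet RBI-EMML, started near the cycle, keeps all $J$ pixels bounded away from zero and stays near $\bar u$, which may be a flat image apart from the four auxiliary pixels.

OSEM can also have dense cycles for a trivial reason. Rescaling the data of one block can destroy consistency, while it only rescales the OSEM iterates. Part 2) shows that our cycles do not arise in this way.

The theorem concerns specially constructed matrices, whose entries differ widely in size. The attraction is local and may be very slow, and the neighborhoods may be very small. We make no claim about particular scanners, or that nine is the least possible number of equations.

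## V. Proof of Theorem 4.2

We first build a clock, using six equations and four small pixels, whose output is a sawtooth of period $m$. Each of $I-8$ further equations then regulates $L$ image pixels. The clock makes that equation measure a slightly different combination of its pixels at each pass, and we must show that the resulting feedback is stabilizing in all $L$ directions. The last two equations balance the blocks.

The constants $\tau$, $T$, $\kappa$ and $\eta$ below are chosen in that order. We begin with three auxiliary lemmas.

*Lemma 5.1:* If a $C^1$ map has a fixed point at which its Jacobian has spectral radius less than one, then every map sufficiently $C^1$-close to it near that point has a nearby fixed point with the same property.

*Proof:* In a suitable norm the map is a strict contraction of a small closed ball into its interior. This remains true after a small $C^1$ perturbation. ∎

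The next lemma is a block form of the scaling argument of Fisher and Fuller [11].

*Lemma 5.2:* Let $Y(\eta)\to Y^0$ as $\eta\downarrow0$, where the matrices have block rows and columns indexed by $0,\dots,L$. Let $\Lambda=\mathrm{diag}(\epsilon_l\,\mathrm{Id})$, where $\epsilon_0=1$, $\epsilon_l(\eta)>0$ and $\epsilon_l/\epsilon_{l-1}\to0$. Suppose that block Gaussian elimination on $Y^0$ has pivots $\Sigma_0,\dots,\Sigma_L$, that $\mathrm{Id}+\Sigma_0$ has spectral radius less than one, and that $\Sigma_1,\dots,\Sigma_L$ are symmetric and negative definite. Then $\mathrm{Id}+\Lambda Y$ has spectral radius less than one for small $\eta>0$.

*Proof:* Fix $l$. In $\Lambda Y-\epsilon_lz\,\mathrm{Id}$, divide block row $i$ by $\epsilon_i$ if $i\le l$ and by $\epsilon_l$ if $i>l$. The determinant converges, coefficient by coefficient, to a nonzero constant times a power of $z$ times $\det(\Sigma_l-z\,\mathrm{Id})$. By Hurwitz's theorem, each eigenvalue $z$ of $\Sigma_l$ gives an eigenvalue $\epsilon_l(z+o(1))$ of $\Lambda Y$, with multiplicities respected.

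Different $l$ give different orders of magnitude, so these are all the eigenvalues. Each satisfies $|1+\epsilon_l(z+o(1))|<1$ for small $\eta$. ∎

For positive numbers $R_1,\dots,R_m$ define
$$G(z)=\prod_{t=1}^m(1+R_tz)^{1/m},\qquad
\Phi_t(z)=G(z)^{1-t}\prod_{s=1}^{t-1}(1+R_sz)=\sum_{i\ge0}\phi_{t,i}z^i,\tag{5.1}$$
where the series is the Taylor expansion at zero. Note that $\Phi_1=\Phi_{m+1}=1$. The following lemma will determine the sign of the feedback.

*Lemma 5.3:* There is $\rho=\rho(m)\in(0,1)$ with the following property. If
$$0<R_1<\dots<R_m\quad\text{and}\quad R_{m-1}<\rho R_m,\tag{5.2}$$
then, for any positive $\omega_1,\dots,\omega_m$, the $m$ by $m$ matrix
$$M_{ll'}=\sum_{t=1}^m\omega_t(-1)^{l-1}R_t^l\,\phi_{t,l'-1}\tag{5.3}$$
has positive leading principal minors $\Delta_1,\dots,\Delta_m$.

*Proof:* By the Cauchy–Binet formula,
$$\Delta_l=\sum_{t_1<\dots<t_l}\Big(\prod_{k=1}^l\omega_{t_k}R_{t_k}\Big)\det\big[(-R_{t_k})^{i}\big]\,\det\big[\phi_{t_k,i}\big],$$
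with $1\le k\le l$ and $0\le i<l$ in both determinants. The first is a Vandermonde determinant with decreasing nodes, so its sign is $(-1)^{l(l-1)/2}$.

As $R_{m-1}/R_m\to0$, the function $\Phi_t(z/R_m)$ tends to $(1+z)^{-(t-1)/m}$ uniformly on a complex neighborhood of zero. Hence
$$R_m^{-i}\phi_{t,i}\to\binom{-(t-1)/m}{i}.$$
The limit is a polynomial in $-(t-1)/m$ of degree $i$, with leading coefficient $1/i!$. After positive column scalings, the second determinant therefore tends to a Vandermonde determinant with decreasing nodes. There are finitely many index sets, so for small $\rho$ every term of every sum is positive. ∎

Fix $\tau>2/\rho$ and put
$$\nu=\tau^{-m},\qquad \bar d_t=\frac{\tau^{1-t}}{1-\tau^{-m}},\quad t=1,\dots,m.$$
Since $\nu\le\bar d_m$, we have $(\nu+\bar d_m)/(\nu+\bar d_{m-1})\le2/\tau$. So the numbers $1/(\nu+\bar d_t)$ satisfy (5.2).

The clock acts on four positive variables in two half-steps:
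$$a'=a+1,\qquad b'=\frac{T^\mu b}{a}+1,\qquad c'=c\Big(T^{-h}+\frac{T^\theta}{b}\Big),\qquad d'=\frac d\tau+\frac d{a+d};\tag{5.4}$$
$$a''=a'\Big(\frac1T+\frac1{c'}\Big),\qquad b''=b',\qquad c''=1,\qquad d''=d'.\tag{5.5}$$

*Lemma 5.4:* There are $h>0$, $\mu$ and $\theta$ such that, for all large $T$, the composition of (5.4) and (5.5) has an attracting orbit $(a_t,b_t,1,d_t)$ of period $m$, with $d_t\to\bar d_t$ as $T\to\infty$.

*Proof:* We read $t$ modulo $m$. Set $c=1$, $\hat a=\log_Ta$ and $\hat b=\log_Tb$. As $T\to\infty$, the function $\log_T(T^v+T^w)$ tends to $\max(v,w)$, locally in $C^1$ where $v\ne w$. Away from ties, the map on $(\hat a,\hat b)$ therefore tends in $C^1$ to
$$\begin{aligned}\hat a_{t+1}&=\max(\hat a_t,0)+\max\big(-1,\min(h,\hat b_t-\theta)\big),\\ \hat b_{t+1}&=\max(\hat b_t+\mu-\hat a_t,\,0).\end{aligned}\tag{5.6}$$
Let $h=(m-13/2)/6$, so that $h>3/2$, and put
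$$\hat a_t=th\quad(1\le t\le6),\qquad \hat a_t=m-t-\tfrac12\quad(6\le t\le m).$$
Thus $\hat a_0=-1/2$, and all other $\hat a_t$ are positive. This sequence satisfies the first equation of (5.6), without ties, provided that
$$\hat b_t>\theta+h\quad(0\le t\le5),\qquad \hat b_t<\theta-1\quad(6\le t\le m-1).\tag{5.7}$$

The sum of the $\hat a_t$ over a period is $18h^2+18h-3/8$, which exceeds $2hm=12h^2+13h$. So for $\mu$ near $2h$ the increments $\mu-\hat a_t$ have negative sum, and
$$\hat b_t=\max_{s\le t}\sum_{i=s}^{t-1}(\mu-\hat a_i),$$
with the empty sum allowed, is a periodic solution of the second equation of (5.6). It is continuous in $\mu$. It vanishes for some $t$, since otherwise the increments would sum to zero.

Take $\mu=2h$ for the moment. The increments for $t=0,\dots,5$ are
$$2h+\tfrac12,\quad h,\quad0,\quad-h,\quad-2h,\quad-3h.$$
Hence $\hat b_t\ge\hat b_0$ for $0\le t\le5$, and $\hat b_6=\max(\hat b_0+\frac12-3h,0)$. The increment at $t=m-1$ is $2h-\frac12$, so
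$$\hat b_{m-1}=\hat b_0-(2h-\tfrac12).$$
As $\hat b_{m-1}\ge0$, it follows that $\hat b_6\le\hat b_{m-1}$.

For $6\le t\le m-1$ the increments increase with $t$. On this range $\hat b_t$ is therefore first nonincreasing and then nondecreasing, and so is at most $\hat b_{m-1}$. Since $2h-\frac12>h+1$, we can choose $\theta$ satisfying (5.7).

Now move $\mu$ to a nearby irrational number, preserving (5.7). Each $\hat b_t+\mu-\hat a_t$ is a positive integer multiple of $\mu$ minus a rational number, so it is nonzero. There are thus no ties along the orbit.

The Jacobians of (5.6) along the orbit are lower triangular, by (5.7). The first diagonal entry vanishes at $t=0$, and the second vanishes whenever $\hat b_{t+1}=0$. Their product over a period is nilpotent. By Lemma 5.1, for large $T$ we have an attracting periodic orbit $(a_t,b_t)$, with $a_0\to0$ and all other $a_t\to\infty$.

Along this orbit the map on $d$ tends, locally in $C^1$, to $d/\tau+1$ at $t=0$ and to $d/\tau$ at the other times. The limiting recursion has the periodic solution $\bar d_t$, with multiplier $\tau^{-m}$, and Lemma 5.1 applies again. The full Jacobian is block triangular in the order $c$, $(a,b)$, $d$, with first diagonal block zero. Hence the whole orbit is attracting. ∎

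Fix $T>1$ so large that the numbers $1/(\nu+d_t)$ satisfy (5.2). Until the last step of the proof we work with a nonnegative matrix $Q$, data $v$, and the two maps
$$x_j\mapsto x_j\sum_{i\in B_n}Q_{ij}\frac{v_i}{(Qx)_i},\qquad n=1,2.\tag{5.8}$$
These maps are unchanged if $x$, or any row of $Q$, is multiplied by a positive number. In particular they act on rays. An attracting cycle of rays gives an attracting cycle of vectors, the additional eigenvalue being zero. After a step with block $n$, the entries of $x$ sum to $\sum_{i\in B_n}v_i$.

Consider the following system with five pixels and $0<\kappa<1$. Rows 1–4 form the first block, and rows 5 and 6 the second.

| $i$ | $v_i$ | $Q_{i*}$ | $Q_{ia}$ | $Q_{ib}$ | $Q_{ic}$ | $Q_{id}$ |
|---|---|---|---|---|---|---|
| 1 | $1$ | $1$ | $1$ | $0$ | $\kappa^3T^{-h}$ | $1/\tau$ |
| 2 | $\kappa^2$ | $0$ | $1$ | $T^\mu$ | $0$ | $0$ |
| 3 | $\kappa^3$ | $0$ | $0$ | $1$ | $\kappa^3T^\theta$ | $0$ |
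| 4 | $\kappa^3$ | $0$ | $\kappa$ | $0$ | $0$ | $1$ |
| 5 | $1$ | $1$ | $1/T$ | $1$ | $0$ | $1$ |
| 6 | $\kappa$ | $0$ | $\kappa^3$ | $0$ | $1$ | $0$ |

At the start and in the middle of a pass, respectively, we write
$$x=X(1,\kappa^2a,\kappa^3b,\kappa c,\kappa^3d),\qquad x'=X'(1,\kappa^2a',\kappa^3b',\kappa^4c',\kappa^3d').\tag{5.9}$$

*Lemma 5.5:* For small $\kappa$ this system has a positive attracting $m$-cycle. As $\kappa\to0$, its coordinates $(a,b,c,d)$ tend to the orbit of Lemma 5.4, and its vectors tend to $(1,0,0,0,0)$.

*Proof:* Taking $X=X'=1$, we have
$$(Qx)_2=\kappa^2(a+\kappa T^\mu b),\qquad(Qx)_3=\kappa^3(b+\kappa T^\theta c),$$
$$(Qx)_4=\kappa^3(a+d),\qquad(Qx')_6=\kappa^4(c'+\kappa a'),$$
while $(Qx)_1$ and $(Qx')_5$ are polynomials of the form $1+O(\kappa^2)$. Substitute these in (5.8). In the coordinates (5.9), the two maps on rays are rational in $\kappa$ and the variables, and are regular at $\kappa=0$, where they equal (5.4) and (5.5). Apply Lemma 5.1. The last assertion follows because the data in each block sum to $1+O(\kappa)$. ∎

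From now on $x^{(t)}$ denotes the vector of this cycle at the start of pass $t$, and $X_t$ and $d_t$ denote its coordinates in (5.9). Put
$$\omega_t=\frac1{\nu+d_t},\qquad R_t=\omega_t\frac{(Qx^{(t)})_1}{X_t}.\tag{5.10}$$
Fix $\kappa<\epsilon/16$ so small that these $R_t$ satisfy (5.2) and the cycle lies within $\epsilon/2$ of $(1,0,0,0,0)$ in the $\ell^1$ norm.

We next replace pixel $*$ by the $K$ *image pixels*. Let $q=I-8$. Label one image pixel $0$, and divide the others into groups $S_1,\dots,S_q$ of size $L$. In each group choose distinct positive numbers $p_j$ with
$$\sum_{j\in S_g}u_jp_j=\nu.$$
Given a positive array $(R_{g,t})$, let $G_g$ and $\Phi_{g,t}$ be the functions (5.1) formed from $R_{g,1},\dots,R_{g,m}$. For $\eta\ge0$, enlarge the system as follows.

- In row 1 every image pixel has entry $1$. In rows 2, 3, 4 and 6 it has entry $0$.
- In row 5 pixel $0$ has entry $1$, and pixel $j\in S_g$ has entry $1/G_g(\eta p_j)$.
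- For each $g$, add row $6+g$ to the first block, with datum $\eta$. Its entries are $p_j$ for $j\in S_g$, $\kappa^{-3}$ in column $d$, and zero elsewhere.

For $j\in S_g$, a pass starting from $x$ multiplies $x_j/x_0$ by
$$\frac{1+\eta p_j\hat R_g}{G_g(\eta p_j)},\qquad\text{where }\hat R_g=\frac{(Qx)_1}{(Qx)_{6+g}}.\tag{5.11}$$

*Lemma 5.6:* For small $\eta$ we can choose $R_{g,t}=R_{g,t}(\eta)$, smooth in $\eta$ with $R_{g,t}(0)=R_t$, so that the enlarged system has a positive $m$-cycle. At the start of pass $t$ its image entries are
$$x_0=X_t(\eta)u_0,\qquad x_j=X_t(\eta)u_j\Phi_{g,t}(\eta p_j)\quad(j\in S_g).\tag{5.12}$$
As $\eta\to0$ it tends to the cycle of Lemma 5.5, with the entry $X$ replaced by $Xu$.

*Proof:* Given an array $R$ and a positive vector $w$ of four clock entries, run $m$ passes from $(u,w)$. Let $\hat R$ be the array of ratios (5.11) encountered. Let $\hat w$ be the final clock entries, after rescaling the final vector so that $x_0=u_0$. The map $(R,w)\mapsto(\hat R,\hat w)$ depends smoothly on $\eta$ in a neighborhood of zero.

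At $\eta=0$ the new rows have no effect, and the image pixels remain proportional to $u$ and act together as pixel $*$. The map is then independent of $R$. By (5.10), the cycle of Lemma 5.5 gives a fixed point with $R_{g,t}=R_t$. The eigenvalues of the Jacobian there are zeros together with the multipliers of that cycle, so none equals one. The implicit function theorem gives a smooth family of fixed points for small $\eta$.

At a fixed point, (5.11) gives (5.12). Since $\Phi_{g,m+1}=1$ and $\hat w=w$, the ray returns to itself after $m$ passes. ∎

*Lemma 5.7:* For small $\eta>0$ the cycle of Lemma 5.6 is attracting.

*Proof:* On $\mathbb R^K$ use the inner product $\langle\xi,\xi'\rangle=\sum_ju_j\xi_j\xi_j'$. We linearize in $\log x$ and, since we work with rays, discard constant vectors. A perturbation is then a pair $(\zeta,\xi)$, where $\zeta\in\mathbb R^4$ belongs to the clock pixels and $\xi\in\mathbb R^K$ satisfies $\langle\xi,\mathbf 1\rangle=0$.

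*Coordinates.* Let $\mathbf 1_g$ be the indicator of $S_g$, and interpret products and functions of vectors entrywise. For $0\le l\le L$, let $V_l$ be the span of $\mathbf 1$ and the vectors $p^i\mathbf 1_g$ with $1\le i\le l$ and $1\le g\le q$. These vectors are independent: only $\mathbf 1$ is nonzero at pixel $0$, and the $p_j$ are distinct and positive within each group. In particular $V_L=\mathbb R^K$.

For $1\le l\le L$, let $\Pi_l$ be the orthogonal projection onto $H_l=V_l\cap V_{l-1}^\perp$. With $e_g$ the standard basis of $\mathbb R^q$, the map
$$E_l:\mathbb R^q\to H_l,\qquad E_le_g=\Pi_l(p^l\mathbf 1_g),$$
is invertible. In place of $\xi$ we use the coordinates
$$\chi_l=\eta^{l-1}\Pi_l\xi,\qquad l=1,\dots,L.$$

Suppose that $f(z)$ is smooth jointly in $z$ and $\eta$ and vanishes at $z=0$. Let $f_l$ be its coefficient of $z^l$ at $\eta=0$. The Taylor terms of $\mathbf 1_gf(\eta p)$ of degree less than $l$ lie in $V_{l-1}$, so
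$$\Pi_l\big(\mathbf 1_gf(\eta p)\big)=\eta^l\big(f_lE_le_g+o(1)\big).\tag{5.13}$$
Consequently
$$\langle\mathbf 1_gf(\eta p),\xi\rangle=\eta\sum_{l=1}^L\langle f_lE_le_g+o(1),\chi_l\rangle.\tag{5.14}$$

*The row sums.* Consider pass $t$, and let $\psi_i$ be the perturbation of $\log(Qx)_i$ at the step that uses row $i$. Its coefficients with respect to $\zeta$ converge as $\eta\to0$. The vector $\xi$ does not enter $\psi_2$, $\psi_3$, $\psi_4$ or $\psi_6$.

By (5.12), the contribution of $\xi$ to $\psi_1$ is a convergent multiple of
$$\Big\langle\mathbf 1+\sum_g\mathbf 1_g\big(\Phi_{g,t}(\eta p)-1\big),\,\xi\Big\rangle.$$
This is $O(\eta)\|\chi\|$ by (5.14). The same holds for $\psi_5$, with $\Phi_{g,t+1}$ in place of $\Phi_{g,t}$.

The contribution of $\xi$ to $\psi_{6+g}$ is
$$\frac{X_t(\eta)}{(Qx)_{6+g}}\langle\mathbf 1_g\,p\,\Phi_{g,t}(\eta p),\xi\rangle=\sum_{l'=1}^L\langle\omega_t\phi_{t,l'-1}E_{l'}e_g+o(1),\chi_{l'}\rangle,\tag{5.15}$$
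by (5.14) with $f(z)=z\Phi_{g,t}(z)$.

*One pass.* The first step changes $\xi$, up to a constant vector, by
$$-\sum_g\mathbf 1_g\frac{\eta pR_{g,t}}{1+\eta pR_{g,t}}\,(\psi_{6+g}-\psi_1).$$
By (5.13) it changes $\chi_l$ by
$$-\eta^{2l-1}\sum_g\big((-1)^{l-1}R_t^lE_le_g+o(1)\big)(\psi_{6+g}-\psi_1).\tag{5.16}$$
The second step multiplies the image pixels by fixed numbers and a common factor, so it leaves $\chi$ unchanged.

At either step the new $\zeta$ depends on $\chi$ only through $\psi_1$, $\psi_5$ and the $\psi_{6+g}$. The last of these enter with coefficients $O(\eta)$, both in the update of pixel $d$ and in the constant subtracted to restore $\langle\xi,\mathbf 1\rangle=0$, because $v_{6+g}=\eta$. Thus the derivative of the new $\zeta$ with respect to $\chi$ tends to zero. Its derivative with respect to $\zeta$ tends to that of the five-pixel system.

*One period.* Let
$$\Lambda=\mathrm{diag}(\mathrm{Id}_4,\ \eta\,\mathrm{Id}_q,\ \eta^3\,\mathrm{Id}_q,\ \dots,\ \eta^{2L-1}\mathrm{Id}_q).$$
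We have shown that, in the coordinates $(\zeta,\chi)$, each step has Jacobian $\mathrm{Id}+\Lambda Y$, where $Y$ converges and its block mapping $\chi$ to $\zeta$ tends to zero. The identity
$$(\mathrm{Id}+\Lambda Y_2)(\mathrm{Id}+\Lambda Y_1)=\mathrm{Id}+\Lambda(Y_1+Y_2+Y_2\Lambda Y_1)$$
shows that products have the same form. Moreover, the $\chi$ columns of $\Lambda Y_1$ tend to zero, so the limiting blocks mapping $\chi$ to $\chi$ simply add. By (5.15) and (5.16), the Jacobian for $m$ passes is $\mathrm{Id}+\Lambda Y$ with
$$Y\to\begin{pmatrix}A-\mathrm{Id}&0\\ *&-W\end{pmatrix},\qquad W_{ll'}=M_{ll'}E_lE_{l'}^*.$$
Here $A$ is the Jacobian on rays for the cycle of Lemma 5.5, $M$ is the matrix (5.3), and $E_{l'}^*$ is the adjoint of $E_{l'}$.

The block pivots of this limit are $A-\mathrm{Id}$ and, with $\Delta_0=1$,
$$-\frac{\Delta_l}{\Delta_{l-1}}E_lE_l^*,\qquad l=1,\dots,L.$$
Since $L\le m$, Lemma 5.3 shows that the latter are negative definite. Lemma 5.2 now gives the result. ∎

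It remains to balance the blocks. Fix $\eta>0$ small, and let $\vartheta>0$ be small. All entries of rows 1 and 5 are at most one. Multiply these two rows by $1-\vartheta$. Multiply the other rows by a positive constant so small that together they contribute at most $\vartheta$ to any column sum. These operations do not change (5.8).

Add to each block one row, with datum zero, that brings every column sum in that block up to one. The added rows are nonnegative and have entry $\vartheta$ at pixel $0$, and they too leave (5.8) unchanged. Let $P$ and $y$ be one half of the resulting matrix and data. There are $6+q+2=I$ equations, $s_{1j}=s_{2j}=1/2$, and (5.8) is exactly the OSEM step (2.4).

For small $\eta$ the cycle lies within $\epsilon$ of $\bar u$. Its least period is $m$ passes, because the ratios $R_{g,1},\dots,R_{g,m}$ are distinct. The entries of $P\bar u$ sum to one, and entries 1 and 5 tend to $1/2$ as $\eta,\vartheta\to0$. Also $y_1=y_5=1/2$, while the other data sum to at most $2\kappa+q\eta/2$. So $\|y-P\bar u\|_1<\epsilon$ for small $\eta$ and $\vartheta$.

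Now move $P$ slightly toward a positive matrix with the same block column sums, and replace the two zero data by small positive numbers. By Lemma 5.1 the cycle persists, as do all the strict inequalities. This proves 1) and the estimate in 2).

Near the cycle, the steps of OSEM, RBI-EMML and BI-EMML, together with their derivatives in $x$, depend continuously on $P$, $y$ and $\delta$. They all coincide at our system when $\delta=2$. Lemma 5.1 therefore gives the cycles asserted in 3). For a fixed $\delta<2$ the condition $\delta s_{nj}\le1$ holds on a neighborhood of $P$.

Each of these systems has a nonconstant positive RBI-EMML cycle, so each is inconsistent by Theorem 2.2. Finally, for the balanced system, rescaling the data of the two blocks leaves the maps on rays unchanged. RBI-EMML then still has a nonconstant positive cycle, and the rescaled system is inconsistent as well. This completes the proof. ∎
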